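# Optimal Regret for Batched Gaussian Process Bandits via Weighted Determinantal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process bandits are a standard model for optimizing expensive noisy functions, and the evaluations often have to be made in batches. Kathuria, Deshpande and Kohli proposed drawing each batch from a determinantal point process (DPP), and stated a regret bound governed by the maximum information gain. We give a weighted DPP sampler whose regret is governed by a smaller quantity: the spectrum of the kernel under the law of the maximizer, truncated at a water-filling level. The bound holds for every kernel, noise level, batch size and round. On polynomially large domains we prove matching lower bounds for every spectrum. They match the cumulative regret at any fixed noise level, and the regret of the recommended point uniformly in the noise. We also exhibit a kernel on which DPP maximization has linear regret while our sampler has square-root regret, up to logarithms.

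## 1 Introduction

Tuning a learning algorithm or designing an experiment often means maximizing a function that can only be probed at a high cost. Bayesian optimization models the function as a Gaussian process (GP) and lets the posterior guide the probes. When $B$ probes run in parallel, they must be chosen before any of their outcomes is known. A good batch contains plausible maximizers that are not redundant with one another.

Kathuria, Deshpande and Kohli [1] addressed this with DPPs whose kernel is $I+\sigma^{-2}K_t$, where $K_t$ is the posterior covariance and $\sigma^2$ the noise variance. Their DPP-MAX maximizes the determinant of the batch, and their DPP-SAMPLE samples in proportion to it. For $N=TB$ evaluations on a finite domain $\mathcal X$, they state for DPP-MAX a regret bound of order

$$\sqrt{\frac{N\,\gamma_N\log(|\mathcal X|T/\delta)}{\log(1+\sigma^{-2})}},\tag{1}$$

where $\gamma_N$ is the maximum information gain and $\delta$ the failure probability. Their main theorem [1, Theorem 3.4] asserts that sampling does better. We determine what determinantal sampling can achieve.

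### 1.1 Our Contributions

Our sampler weights each point by its posterior probability of being optimal, and takes each batch from a larger DPP sample.

- **A spectral regret bound** [Theorem 3.1]. We bound the regret of every round using only the entropy of the maximizer and the kernel's eigenvalues under the law of the maximizer. Apart from the cost of the first round, which every algorithm pays, the resulting cumulative bound is never more than a constant times (1) [Corollary 3.2]. It can be $O(\sqrt N\log N)$ when $\gamma_N$ is linear in $N$.
- **Optimality for every spectrum** [Theorem 3.3, Corollary 3.4]. The dependence on the eigenvalues and on the domain size is optimal up to constants. For the recommended point, so is the dependence on the noise.
- **Separations** [Theorem 4.1]. Sampling can beat maximization by a factor of nearly $\sqrt N$. The weights are needed, since the unweighted sampler of [1] can violate (1) by a factor of nearly $\sqrt B$. The determinant is needed at low noise.

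The main new idea concerns the error of volume sampling, which is a ratio of elementary symmetric polynomials. This ratio is concave in the weights, and our weights form a martingale. The guarantee for a single non-adaptive DPP sample therefore survives any number of Bayesian updates.

### 1.2 Related Work

Information gain entered regret analysis with GP-UCB [2]. Batch methods analyzed through it include BUCB [3], UCB-PE [4] and parallel Thompson sampling [5]. The closest work is by Nava, Mutný and Krause [6], who introduced the weighting that we use. They bound the regret of the best point in each batch in terms of $\gamma_N$. They also observe that the entropy bound of [1] does not improve on UCB-PE. For functions of bounded RKHS norm, Vakili et al. [7] and Takeno and Iwazaki [8] make the cost of delay or parallelism additive. The leading terms in all these results depend on $\gamma_N$.

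In the sequential setting, Russo and Van Roy [9] bound regret through the entropy of the optimal action. Zhu, Duchi and Van Roy [10] separate the noise term from a burn-in term in linear bandits. Janz et al. [11] relate $\gamma_N$ to the worst-case effective dimension, and Ma and Scarlett [12] show that $\sqrt{N\gamma_N}$ is nearly unavoidable in the RKHS setting. For particular smooth priors, the local shape of the paths gives regret $\widetilde O(\sqrt N)$ [13, 14, 15]. We do not improve those kernel-specific rates. Our subject, as in [1], is an arbitrary kernel.

Several tools are borrowed. The error formula for volume sampling and its conditional form are from [16, 17], and the bound on it is from Guruswami and Sinop [18]. Weighted and regularized versions appear in [19, 20]. The entropy step is a selection-bias bound in the style of Russo and Zou [21]. The norm below is the interpolation norm used for Rademacher sums in [22], and the hypercube case of our lower bound is standard [23].

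## 2 Preliminaries

### 2.1 Gaussian Process Bandit Optimization

Let $\mathcal X$ be finite and $f\sim GP(0,k)$ with $k(x,x)\le1$. In round $t$ an algorithm picks $x_{t,1},\dots,x_{t,B}$, possibly with repetitions, and observes their values with independent $\mathcal N(0,\sigma^2)$ noise. We write $\mathcal D_t$ for the data after $t$ rounds, and $\mu_t,k_t,\sigma_t^2$ for the posterior mean, kernel and variance.

Let $x^*$ maximize $f$, with ties broken in a fixed order. Put $r_{t,b}=f(x^*)-f(x_{t,b})$. The *full cumulative regret* is $R_{TB}=\sum_{t,b}r_{t,b}$. The *immediate regret* is $f(x^*)-f(\tilde x_t)$, where $\tilde x_t$ maximizes $\mu_t$. Expectations are over the prior, the noise and the algorithm. We set

$$N=TB,\qquad W=\mathbb E\max f,\qquad \gamma_N=\max_{S\in\mathcal X^N}\tfrac12\log\det(I+\sigma^{-2}K_S),$$

where $K_S$ is the kernel matrix of $S$. Every algorithm has expected regret exactly $BW$ in the first round.

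Let $p_t$ be the law of $x^*$ given $\mathcal D_t$, and let $H\le\log|\mathcal X|$ be the entropy of $p_0$. For a distribution $p$ and a kernel $k$, let $\lambda_1(p,k)\ge\lambda_2(p,k)\ge\cdots$ be the eigenvalues of $D_p^{1/2}K_{\mathcal X}D_p^{1/2}$, where $D_p=\operatorname{diag}(p)$. A nonincreasing sequence $\lambda\ge0$ with sum at most 1 is an *envelope* of $k$ if

$$\sum_{j>m}\lambda_j(p_0,k)\le\sum_{j>m}\lambda_j\qquad\text{for all }m\ge0 .$$

The sequence $\lambda(p_0,k)$ is always an envelope. By Weyl's inequality, so is $\lambda$ whenever $k(x,x')=\sum_j\lambda_ju_j(x)u_j(x')$ with $|u_j|\le1$.

For a nonnegative sequence $a$ and $h\ge0$, define

$$\|a\|_{[h]}=\sup\Big\{\sum_jw_ja_j:\ 0\le w_j\le1,\ \sum_jw_j^2\le h\Big\}\ \le\ \min\{\|a\|_1,\sqrt h\,\|a\|_2\}.$$

Products, square roots and minima ($\wedge$) of sequences are taken coordinatewise.

### 2.2 Determinantal Point Processes

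Fix $\tau>0$. The $n$-point DPP with weights $p$ and kernel $k$ is the distribution on sequences $S=(x_1,\dots,x_n)\in\mathcal X^n$ given by

$$P_n^{p,k}(S)=\frac{\det(\tau I+K_S)\prod_ip(x_i)}{Z_n(p,k)},\qquad Z_0=1 .$$

For $\tau=\sigma^2$ the determinant is proportional to the one in [1]. Let $k^S$ be the posterior kernel after observing $S$ with noise variance $\tau$. Schur's identity gives

$$\det(\tau I+K_{(S,S')})=\det(\tau I+K_S)\,\det(\tau I+K^S_{S'}).\tag2$$

We use two classical facts. If $e_n$ is the $n$-th elementary symmetric polynomial in at least $n$ variables, then $e_n/e_{n-1}$ is concave on the positive orthant [24]. A symmetric concave function of the eigenvalues of a positive semidefinite matrix is a concave function of the matrix [25].

## 3 Main Results

We first describe the sampler, then bound its regret, and then show that the bounds are tight.

### 3.1 The Weighted DPP-SAMPLE Algorithm

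Epoch $i=0,1,\dots$ consists of rounds $2^i,\dots,2^{i+1}-1$. In each round the algorithm samples a design for the rest of the epoch and evaluates its first $B$ points. It does not need the horizon or an envelope.

> **Algorithm 1.** Input: kernel $k$, batch size $B$, and $\tau>0$ with $\tau\ge\sigma^2$.
>
> For $t=1,2,\dots$:
> 1. Let $i=\lfloor\log_2t\rfloor$ and $\ell_t=(2^{i+1}-t)B$.
> 2. Draw a sequence from $P_{\ell_t}^{p_{t-1},k_{t-1}}$.
> 3. Evaluate its first $B$ points, discard the others, and update the posterior.

### 3.2 Regret Bounds via Water-Filling

Given an envelope $\lambda$ and a real $n>0$, let the water level $c(n)$ be the unique positive solution of

$$n\,c=\tau+\sum_j\lambda_j\wedge c .\tag3$$

Define

$$\Phi(n)=\big\|\sqrt{\lambda\wedge c(n)}\big\|_{[2H]},\qquad d(n)=\sum_j\Big(\frac{\lambda_j}{c(n)}\wedge1\Big).$$

Dividing (3) by $c$ shows that $c(n)$ is well defined and decreasing. Hence $\Phi$ is nonincreasing and the effective dimension $d$ is nondecreasing.

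**Theorem 3.1.** *For every kernel with envelope $\lambda$, every $\sigma\ge0$ and all $B,t\ge1$, Algorithm 1 satisfies*

$$\mathbb E[f(x^*)-f(\tilde x_t)]\le\Phi(tB/4),\qquad \mathbb E\,r_{t+1,b}\le(1+1/\tau)\,\Phi(tB/4).$$

*With $Q=B\sum_{t=1}^{T-1}\Phi(tB/4)$, its full cumulative regret satisfies*

$$\mathbb ER_{TB}\le BW+Q+\min\Big\{\frac Q\tau,\ \big(2W+\sqrt{8\log N}\big)\,d(N)\log_2T+3\Big\}.$$

*Proof.* See Appendices A.1 and A.2. ∎

For example, a kernel of rank $D<n$ has $\Phi(n)\le\sqrt{\tau D\min(D,2H)/(n-D)}$. With $\tau=\sigma^2$, this is proportional to the noise level. The next statement compares the theorem with (1).

**Corollary 3.2.** *For $\sigma>0$ and $\tau=\max(1,\sigma^2)$,*

$$\mathbb ER_{TB}\le BW+8N\big\|\sqrt{\lambda\wedge(2\tau/N)}\big\|_{[2H]} .$$

*For $\lambda=\lambda(p_0,k)$, the last term is at most $56\sqrt{NH\gamma_N/\log(1+\sigma^{-2})}$.*

*Proof.* See Appendix A.3. ∎

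If $\lambda_j=O(j^{-2\alpha})$ with $\alpha>1$ and $\sigma$ is fixed, the regret is

$$O\big(B+\min\{\sqrt H\,N^{1/2+1/(4\alpha)},\ N^{1/2+1/(2\alpha)}\}\big).$$

The second rate does not depend on the size of the domain.

### 3.3 Matching Lower Bounds

Let $\lambda$ have $D\ge1$ nonzero terms. Let $\mathcal K(\lambda,L)$ be the class of kernels with envelope $\lambda$ on at most $L$ points. Theorem 3.1 holds on this class with $\log L$ in place of $H$.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $\sigma>0$, $n\ge1$ and $L\ge(2Dn)^C$, and define $\Phi$ with $\tau=\sigma^2$ and $H=\log L$. For some kernel in $\mathcal K(\lambda,L)$, every algorithm that makes $n$ fully sequential evaluations and outputs a point $\hat x$ has*

$$\mathbb E[f(x^*)-f(\hat x)]\ge\Phi(Cn)/C .$$

Thus the optimal worst-case immediate regret after $N$ evaluations lies between $\Phi(CN)/C$ and $\Phi(N/4)$, whatever the noise level and batch size.

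**Corollary 3.4.** *Let $\sigma\ge\sigma_0>0$ and $L\ge(2DN)^C$. Up to factors depending only on $\sigma_0$,*

$$\sup_{k\in\mathcal K(\lambda,L)}\ \inf_{\text{batch algorithms}}\mathbb ER_{TB}\ \asymp\ B\big\|\sqrt\lambda\big\|_{[\log L]}+N\big\|\sqrt{\lambda\wedge(\sigma^2/N)}\big\|_{[\log L]},$$

*and Algorithm 1 with $\tau=\max(1,\sigma^2)$ attains this rate.*

*Proof.* Both statements are proved in Appendix A.4. ∎

## 4 Comparison with Other Batch Rules

We compare algorithms on explicit priors and report no numerical experiments. The rules of [1] first pick a maximizer of $\mu_{t-1}+\sqrt{\beta_t}\sigma_{t-1}$. They take the other $B-1$ points from the relevance region

$$\Big\{x:\ \mu_{t-1}(x)+2\sqrt{\beta_{t+1}}\,\sigma_{t-1}(x)\ge\max_{x'}\big[\mu_{t-1}(x')-\sqrt{\beta_t}\,\sigma_{t-1}(x')\big]\Big\},$$

by maximizing, or sampling a subset in proportion to, the determinant of $I+\sigma^{-2}K$. Here $K$ is the posterior covariance after the first point. Their UCB variant uses $\beta_t=2\log(|\mathcal X|\pi^2t^2/6\delta)$.

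**Theorem 4.1.**

1. *(Maximization.) Let $\sigma=\tau=1$ and $N\ge2$. There is a kernel with $\gamma_N=\Theta(N)$ on which DPP-MAX has $\mathbb ER_{TB}\ge3N\sqrt{\log N}$. This holds for greedy or exact maximization and any positive, possibly data-dependent, $\beta_t$. Algorithm 1 has $\mathbb ER_{TB}=O(B\sqrt{\log N}+\sqrt N\log N)$.*
2. *(Unweighted sampling.) Let $\sigma=\tau=1$ and $T\ge B\ge2$. There is a kernel on $O(TB^2)$ points, with $\gamma_N=\frac12\log(1+B)$, on which UCB-DPP-SAMPLE has $R_{TB}\ge(B-1)\sqrt T/2$ with probability at least $1/10$. Algorithm 1 has $\mathbb ER_{TB}=O(\sqrt{TB})$.*
3. *(Independent sampling.) Let $\sigma=0$ and $N\ge12$. There is a kernel on three points for which Thompson sampling, which draws each batch independently from $p_{t-1}$, has expected immediate regret at least $N^{-3-o(1)}$ after $N$ evaluations. For Algorithm 1 it is at most $2\sqrt\tau$, for every $\tau>0$.*

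*Proof.* See Appendix A.5. ∎

In part 2, the quantity (1) is $O(\sqrt N\log N)$ for fixed $\delta$. Taking $T=B$ gives regret of order $N^{3/4}$. The assertion in [1, Theorem 3.4] that DPP-SAMPLE obeys the bound of DPP-MAX therefore fails for the unweighted sampler.

## 5 Conclusion

Weighted determinantal sampling replaces the maximum information gain by a truncated spectrum, and the resulting rates are optimal over each spectral class on polynomially large domains. Two questions remain open. We do not know the optimal cumulative regret as $\sigma\to0$, where our matching bounds cover only the immediate regret. Our analysis also assumes exact sampling. The Markov chain of [6] needs only draws from $p_t$, but we have not bounded its mixing time.

## Appendix

### A.1 DPP Sampling under Bayesian Updates

Call a function $\Psi$ of the eigenvalues *admissible* if it is symmetric, concave and nondecreasing, and write $\Psi(p,k)=\Psi(\lambda(p,k))$. Then $\Psi(p,k)$ is nondecreasing in $k$ for the semidefinite order. It is also concave in $p$, because $\lambda(p,k)$ is the spectrum of $K_{\mathcal X}^{1/2}D_pK_{\mathcal X}^{1/2}$, which is linear in $p$.

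**Lemma A.1.** *For $n\ge1$, the ratio $G_n=Z_n/Z_{n-1}$ is admissible, and for $0\le m<n$,*

$$G_n(p,k)\le\frac n{n-m}\Big(\tau+\sum_{j>m}\lambda_j(p,k)\Big).$$

*Proof.* Write $y=\lambda(p,k)$. The expected Gram determinant of $j$ independent draws from $p$ is $j!\,e_j(y)$. Expanding $\det(\tau I+K_S)$ in principal minors gives

$$Z_n=n!\sum_{j\le n}\frac{\tau^{n-j}}{(n-j)!}\,e_j(y)=n!\lim_{q\to\infty}e_n(y^{(q)}),$$

where $y^{(q)}$ is $y$ followed by $q$ copies of $\tau/q$. Thus $G_n=\lim_q n\,e_n(y^{(q)})/e_{n-1}(y^{(q)})$, which is symmetric and concave by [24]. A nonnegative concave function on the orthant is nondecreasing, so $G_n$ is admissible.

Every set of $n$ indices contains at least $n-m$ indices larger than $m$. Hence $(n-m)e_n(y^{(q)})\le e_{n-1}(y^{(q)})\sum_{j>m}y^{(q)}_j$. Letting $q\to\infty$ gives the inequality. ∎

**Lemma A.2.** *If $\Psi$ is admissible and $S$ is the batch of round $t$, then*

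$$\mathbb E[\Psi(p_t,k_t)\mid\mathcal D_{t-1},S]\le\Psi(p_{t-1},k_{t-1}^S).$$

*Moreover, $\mathbb E\sum_{j>m}\lambda_j(p_t,k_t)\le\sum_{j>m}\lambda_j$ for all $t$ and $m$.*

*Proof.* Given $\mathcal D_{t-1}$, the batch is independent of $f$, so $\mathbb E[p_t\mid\mathcal D_{t-1},S]=p_{t-1}$. The kernel $k_t$ is determined by $(\mathcal D_{t-1},S)$, and $k_t\preceq k_{t-1}^S$ because $\sigma^2\le\tau$. Jensen's inequality and monotonicity give the first claim.

The sum of all but the $m$ largest coordinates is admissible. The second claim therefore follows from $k_t\preceq k$, $\mathbb Ep_t=p_0$ and the definition of an envelope. ∎

**Lemma A.3.** *Consider an epoch with $n$ evaluations, and put $\eta_t=1-\tau/G_{\ell_t}(p_{t-1},k_{t-1})$.*

*(a) If $t$ is the last round of the epoch, then $\mathbb E\sigma_t^2(x^*)\le\sum_j\lambda_j\wedge c(n)$.*

*(b) For every round $t$ of the epoch, $\mathbb E\eta_t\le d(n)/n$.*

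*Proof.* Let $c=c(n)$ and $m=\#\{j:\lambda_j>c\}$. By (3), $\tau+\sum_{j>m}\lambda_j=(n-m)c$, so $m<n$. Since $\frac{n+1}{n+1-m}\le\frac n{n-m}$, Lemmas A.1 and A.2 show that the posterior at the start of the epoch satisfies

$$\mathbb EG_n\le nc,\qquad\mathbb EG_{n+1}\le nc.\tag4$$

By (2), the first $B$ points $S$ of a draw from $P_\ell^{p,k}$ have probability

$$\prod_{b\le B}p(x_b)\,\det(\tau I+K_S)\,\frac{Z_{\ell-B}(p,k^S)}{Z_\ell(p,k)}.$$

Applying (2) again gives, for every $\ell'\ge B$,

$$\mathbb E_S\,\frac{Z_{\ell'-B}(p,k^S)}{Z_{\ell-B}(p,k^S)}=\frac{Z_{\ell'}(p,k)}{Z_\ell(p,k)}.\tag5$$

(a) Take $\ell=\ell_t$ and $\ell'=\ell_t+1$ in (5). With Lemma A.2 this gives

$$\mathbb E\,G_{\ell_t-B+1}(p_t,k_t)\le\mathbb E\,G_{\ell_t+1}(p_{t-1},k_{t-1}).$$

Chain these inequalities over the epoch and use (4). After the last round, $\mathbb EG_1(p_t,k_t)\le nc$. Now $G_1(p_t,k_t)=\tau+\mathbb E[\sigma_t^2(x^*)\mid\mathcal D_t]$, so (3) gives the claim.

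(b) The function $1-\tau/G_\ell$ is admissible, being a concave increasing function of $G_\ell$. If $t$ is not the last round of the epoch, take $\ell'=\ell_t-1\ge B$ in (5). With Lemma A.2 this gives $\mathbb E\eta_{t+1}\le\mathbb E\eta_t$. In the first round of the epoch, Jensen's inequality and (4) give $\mathbb E\eta_t\le1-\tau/(nc)=d(n)/n$. ∎

### A.2 From the Spectrum to Regret

Put $\Delta_t(x)=\mathbb E[f(x^*)-f(x)\mid\mathcal D_t]\ge0$ and

$$\rho_t=\sum_xp_t(x)\Delta_t(x)=\mathbb E[f(x^*)-\mu_t(x^*)\mid\mathcal D_t].$$

**Lemma A.4.** *If $0<c\le\infty$ and $\mathbb E\sigma_t^2(x^*)\le\sum_j\lambda_j\wedge c$, then $\mathbb E\rho_t\le\|\sqrt{\lambda\wedge c}\|_{[2H]}$.*

*Proof.* Condition on $\mathcal D_t$ and write $\hat\lambda=\lambda(p_t,k_t)$. On the support of $p_t$ we have $f-\mu_t=\sum_j\hat\lambda_j^{1/2}\xi_ju_j$, where the $\xi_j$ are independent standard Gaussians and the $u_j$ are orthonormal in $L^2(p_t)$. Let $w_j^2=\mathbb E\big[(\mathbb E[\xi_j\mid x^*])^2\big]\le1$. By Cauchy–Schwarz,

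$$\rho_t\le\sum_jw_j\hat\lambda_j^{1/2}.$$

For $v=\mathbb E[\xi\mid x^*=x]$, Jensen's inequality gives

$$e^{\|v\|^2}\le\mathbb E[e^{\langle v,\xi\rangle}\mid x^*=x]\le e^{\|v\|^2/2}/p_t(x).$$

Taking logarithms and averaging over $x$ shows that $\sum_jw_j^2\le2H_t$, where $H_t$ is the entropy of $p_t$.

For $s>0$, let $g_s(y)=\max_{0\le w\le1}(w\sqrt y-sw^2/2)$. It equals $y/(2s)$ for $y\le s^2$ and $\sqrt y-s/2$ otherwise. We obtain

$$\rho_t\le sH_t+\sum_jg_s(\hat\lambda_j),\qquad g_s(y)=\int_{s^2}^\infty\frac{y\wedge z}{4z^{3/2}}\,dz .\tag6$$

Now remove the conditioning. We claim that for every $z>0$,

$$\mathbb E\sum_j\hat\lambda_j\wedge z\le\sum_j\lambda_j\wedge c\wedge z.\tag7$$

For $z\ge c$ this follows from the hypothesis, since $\mathbb E\sum_j\hat\lambda_j=\mathbb E\sigma_t^2(x^*)$. For $z<c$, let $m=\#\{j:\lambda_j>z\}$, bound the left side by $mz+\mathbb E\sum_{j>m}\hat\lambda_j$, and apply Lemma A.2.

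Since $\mathbb EH_t\le H$, (6) and (7) give $\mathbb E\rho_t\le sH+\sum_jg_s(a_j^2)$ with $a=\sqrt{\lambda\wedge c}$. The maximizer defining $g_s(a_j^2)$ is $w_j=1\wedge(a_j/s)$. If some $s$ makes $\sum_jw_j^2=2H$, the bound equals $\sum_jw_ja_j\le\|a\|_{[2H]}$. Otherwise, either $H=0$ and we let $s\to\infty$, or $a$ has at most $2H$ nonzero terms and we let $s\to0$. ∎

**Proof of Theorem 3.1.** After $t\ge1$ rounds, the last completed epoch has at least $tB/4$ evaluations. Posterior variances never increase, so Lemmas A.3(a) and A.4 give $\mathbb E\rho_t\le\Phi(tB/4)$. The first claim follows because $\Delta_t(\tilde x_t)=\min\Delta_t\le\rho_t$.

By symmetry and (2), each coordinate of a draw from $P_\ell^{p,k}$ has law

$$p(x)\,\frac{\tau+v(x)}{G_\ell(p,k)},\qquad v(x)=\mathbb E_{S'\sim P_{\ell-1}^{p,k}}\,k^{S'}(x,x)\in[0,1].$$

In particular $G_\ell\ge\tau$, so this law is at most $(1+1/\tau)p$. It is also the sum of $(\tau/G_\ell)p$ and a nonnegative measure of mass $1-\tau/G_\ell$. Let $\Omega=\max f-\min f$, and note that $\Delta_t\le\mathbb E[\Omega\mid\mathcal D_t]$. As $\eta_{t+1}$ is determined by $\mathcal D_t$, we get

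$$\mathbb Er_{t+1,b}\le(1+1/\tau)\,\mathbb E\rho_t,\qquad\mathbb Er_{t+1,b}\le\mathbb E\rho_t+\mathbb E[\eta_{t+1}\Omega].$$

The first inequality gives the per-round claim. Summing it, and adding $BW$ for round one, gives the bound $BW+Q+Q/\tau$.

For the second, Gaussian concentration gives $\Pr(\Omega>2W+s)\le e^{-s^2/8}$. With $u=\sqrt{8\log N}$,

$$\mathbb E[\eta_{t+1}\Omega]\le(2W+u)\,\mathbb E\eta_{t+1}+\int_u^\infty e^{-s^2/8}ds\le(2W+u)\,\mathbb E\eta_{t+1}+\frac{\sqrt{2\pi}}N .$$

Rounds $2,\dots,T$ meet at most $\log_2T$ epochs, each with at most $N$ evaluations. By Lemma A.3(b), the sum of $\mathbb E\eta$ over the evaluations of one such epoch is at most $d(N)$. Summing completes the proof. ∎

### A.3 Comparison with Information Gain

**Proof of Corollary 3.2.** Since $\tau\ge1\ge\sum_j\lambda_j$, equation (3) gives $c(n)\le2\tau/n$. For $t\le T$ it follows that

$$\Phi(tB/4)\le2\sqrt{T/t}\ \big\|\sqrt{\lambda\wedge(2\tau/N)}\big\|_{[2H]}.$$

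The first claim follows from $\sum_{t<T}t^{-1/2}\le2\sqrt T$ and $1+1/\tau\le2$.

The last term of that bound is at most $16\sqrt{NH\sum_j(N\lambda_j\wedge\tau)}$. It remains to show that, for $\lambda=\lambda(p_0,k)$,

$$\sum_j(N\lambda_j\wedge\tau)\le12\gamma_N/\log(1+\sigma^{-2}).\tag8$$

Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$, and let $\phi_1,\dots,\phi_N$ be the features of independent draws from $p_0$. The matrix $M=\mathbb E\phi_1\phi_1^\top$ has nonzero eigenvalues $\lambda_j$. Let $y_j$ be the eigenvalues of $\sum_i\phi_i\phi_i^\top$. By concavity of the logarithm,

$$2\gamma_N\ge\sum_j\log(1+y_j/\sigma^2)\ge\log(1+\tau/\sigma^2)\sum_j\frac{y_j}{\tau+y_j}.$$

Let $q=\phi_N^\top(\tau I+\sum_{i<N}\phi_i\phi_i^\top)^{-1}\phi_N\le1$. Exchangeability, the Sherman–Morrison formula and operator convexity of the inverse give

$$\mathbb E\sum_j\frac{y_j}{\tau+y_j}=N\,\mathbb E\frac q{1+q}\ge\frac N2\operatorname{tr}\big(M(\tau I+NM)^{-1}\big)\ge\frac1{4\tau}\sum_j(N\lambda_j\wedge\tau).$$

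Finally, $\log(1+\tau/\sigma^2)\ge\tau\log2\cdot\log(1+\sigma^{-2})$, both when $\tau=1$ and when $\tau=\sigma^2$. As $8/\log2<12$, this proves (8). ∎

### A.4 Lower Bounds

**Proof of Theorem 3.3.** Let $h=\log L$ and $m=\lfloor h\rfloor\ge h/2$. Fix a small absolute constant $\kappa>0$, and put $c=c(n/\kappa^2)$ and $a=\sqrt{\lambda\wedge c}$. Since $\|a\|_{[2h]}\le\sqrt2\|a\|_{[h]}$, it suffices to prove a lower bound of order $\|a\|_{[h]}$.

We use priors $f(z)=\sum_jb_j\theta_jz_j$ on sets of sign vectors, with $\theta$ standard Gaussian and $b_j\in\{0,a_j\}$. All of them have envelope $\lambda$.

*What the algorithm can learn.* Let $\hat\theta_i$ and $\Sigma_i$ be the posterior mean and covariance of $\theta$ after $i$ evaluations. Let $\phi_i=bz^{(i)}$ be the feature vector of the $i$-th query, and put $\omega_j=\mathbb E\hat\theta_{n,j}^2=1-\mathbb E(\Sigma_n)_{jj}$. The matrix $I-\Sigma_n$ has rank at most $n$ and is dominated by both $I$ and $\sigma^{-2}\sum_i\phi_i\phi_i^\top$. Therefore $\sum_j\omega_j\le n$ and $\omega_j\le nc/\sigma^2$. We claim that

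$$\|a\sqrt\omega\|_{[h]}\le\sqrt2\,\kappa\,\|a\|_{[h]}.\tag9$$

By (3), $nc=\kappa^2(\sigma^2+\|a\|_2^2)$. If $\sigma\ge\|a\|_2$, then every $\omega_j\le2\kappa^2$ and (9) follows. Otherwise $nc\le2\kappa^2\|a\|_2^2$, and

$$\|a\sqrt\omega\|_{[h]}\le\min\{\sqrt{hcn},\ \|a\|_2\sqrt n\}\le\sqrt2\,\kappa\,\|a\|_2^2\min\{\sqrt h/\|a\|_2,\ 1/\sqrt c\}.$$

The vector $w=a\min\{\sqrt h/\|a\|_2,1/\sqrt c\}$ is feasible in the definition of $\|a\|_{[h]}$, which proves (9).

Let $A=\sum_{j\le m}a_j$ and $V^2=\sum_{j>m}a_j^2$, so that $\|a\|_{[h]}\le A+\sqrt hV$.

*Case 1: $A\ge\sqrt hV/10$.* Keep the first $m$ coordinates and use all $2^m\le L$ sign vectors. Then $W=\sqrt{2/\pi}\,A$. By (9),

$$\mathbb Ef(\hat x)\le\sum_{j\le m}a_j\sqrt{\omega_j}\le16\kappa A.$$

For small $\kappa$, the regret is at least $A/2\ge\|a\|_{[h]}/22$.

*Case 2: $A<\sqrt hV/10$.* Let $b_j=a_j\mathbf 1_{j>m}$. Then $\max_jb_j\le A/m\le V/(5\sqrt h)$ and $\|a\|_{[h]}\le1.1\sqrt hV$. We choose $L$ vectors in $\{\pm1\}^D$ with two properties:

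- Every pair satisfies $\sum_jb_j^2(z_j-z_j')^2\ge V^2$.
- The average of any $D$ of them has squared norm at most $8h$.

Independent uniform vectors have both with positive probability. By Hoeffding's inequality, a pair violates the first with probability at most $e^{-25h/8}$. A sum $Y$ of $D$ vectors satisfies $\mathbb Ee^{\|Y\|^2/(4D)}\le2^{D/2}$, so it violates the second with probability at most $2^{D/2}e^{-2hD}$. The two union bounds total at most $1/L+(\sqrt2/L)^D<1$.

By the first property and Sudakov's minoration, $W\ge c_0V\sqrt h$ for an absolute $c_0>0$.

The posterior mean of $f(z)$ after $i$ evaluations is $\langle y_i,z\rangle$, where $y_i=b\hat\theta_i$. The vector $w=b\sqrt{\omega h}/V$ is feasible, so (9) gives $\mathbb E\|y_n\|^2=\sum_jb_j^2\omega_j\le2\kappa V^2$.

Let $E_i$ be the set of domain points with $\langle y_i,z\rangle>\sqrt{8h}\|y_i\|$. By the second property $|E_i|<D$, and $E_0$ is empty. Considering, for each $z\in E_n$, the first $i$ with $z\in E_i$, we get

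$$\max_z\langle y_n,z\rangle\le\sqrt{8h}\max_i\|y_i\|+V\max_i\|\hat\theta_i-\hat\theta_{i-1}\|+\max_{i,\ z\in E_i}\langle y_n-y_i,z\rangle_+ ,$$

where an empty maximum is zero. We bound the three expectations in turn.

1. By Doob's inequality, the first is at most $8V\sqrt{\kappa h}$.
2. We have $\hat\theta_i-\hat\theta_{i-1}=\xi_i\Sigma_{i-1}\phi_i/(\sigma^2+\phi_i^\top\Sigma_{i-1}\phi_i)^{1/2}$ with $\xi_i$ standard Gaussian. Its norm is at most $|\xi_i|$, so the second is at most $V\sqrt{2\log(2n)}$.
3. Given the first $i$ evaluations, $E_i$ is fixed and $\langle y_n-y_i,z\rangle$ is a conditional expectation of a centered Gaussian of variance at most $V^2$. Its moment generating function is therefore at most $e^{s^2V^2/2}$. There are fewer than $nD$ terms, so the third is at most $V\sqrt{2\log(nD)}$.

Since $\mathbb Ef(\hat x)\le\mathbb E\max_z\langle y_n,z\rangle$ and $h\ge C\log(2Dn)$, we conclude that

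$$\mathbb Ef(\hat x)\le V\sqrt h\,\big(8\sqrt\kappa+\sqrt{8/C}\big).$$

For small $\kappa$ and large $C$, the regret is at least $c_0V\sqrt h/2\ge c_0\|a\|_{[h]}/3$. ∎

**Proof of Corollary 3.4.** Lemma A.4 with $t=0$ and $c=\infty$ gives $W=\rho_0\le\|\sqrt\lambda\|_{[2H]}$. The upper bound now follows from Corollary 3.2.

For the lower bound it suffices to match each term separately. The two constructions above, applied to $a=\sqrt\lambda$, give a kernel with $W$ of order $\|\sqrt\lambda\|_{[h]}$, and the first round costs $BW$. For the second term, apply Theorem 3.3 with $n=N$ to each of the $N$ queries, and use $c(CN)\ge\sigma^2/(CN)$. ∎

### A.5 Separations

**Proof of Theorem 4.1, part 1.** Let $q=\lceil150\log N\rceil$. The domain consists of the cube $\{\pm1\}^q$, on which $f(z)=\langle\theta,z\rangle/(2\sqrt q)$, and $N$ decoys with independent standard Gaussian values. Querying all the decoys shows that $\gamma_N=\Theta(N)$.

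We show by induction that DPP-MAX never evaluates a cube point. At the start of each round at least $B$ decoys are untouched, with mean 0 and variance 1. Cube points have mean 0 and variance $1/4$, so the first point is not in the cube. If the relevance region contains a cube point, it contains every untouched decoy. These are independent and have strictly larger variance than all other points. The greedy rule therefore selects only untouched decoys, and so does exact maximization, by Hadamard's inequality. Each query has expected regret at least

$$\sqrt{q/(2\pi)}-\sqrt{2\log N}\ge3\sqrt{\log N}.$$

The maximum over the cube is $\frac12$-Lipschitz in $\theta$ and has mean $\sqrt{q/(2\pi)}$. It falls below $\sqrt q/5$ with probability at most $e^{-q/50}$. Each decoy exceeds $\sqrt q/5$ with probability at most $e^{-q/50}$. So $p_0$ gives the decoys mass at most $(N+1)N^{-3}\le1/N$, and $\sum_{j>q}\lambda_j(p_0,k)\le1/N$. Corollary 3.2, with $H=O(\log N)$ and $W=O(\sqrt{\log N})$, gives the upper bound. ∎

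**Proof of part 2.** Let $\mathcal X=\mathcal Y\cup\mathcal Z$ with $|\mathcal Y|=B$ and $|\mathcal Z|=100TB^2$. Put $f=\theta/\sqrt T$ on $\mathcal Y$ and $f=0$ on $\mathcal Z$, with $\theta$ standard Gaussian. Then $\gamma_N=\frac12\log(1+B)$. The kernel has rank one and $W\le T^{-1/2}$, so Corollary 3.2 gives the upper bound.

Let $\epsilon_1,\epsilon_2,\dots$ be the noises of successive evaluations in $\mathcal Y$. By Kolmogorov's inequality, the event

$$\tfrac12\le\theta\le1,\qquad\max_{n\le T}\sum_{i\le n}\epsilon_i\le2\sqrt T$$

has probability at least $0.149\cdot\frac34>0.11$. Fix $\theta$ and the noises in this event.

Suppose that no DPP sample has yet met $\mathcal Y$. Then $\mathcal Y$ has been evaluated $n\le T$ times. Its posterior mean is at most $3\sqrt T/(T+n)$, and its standard deviation is $(T+n)^{-1/2}$. As $\beta_t>9$, no lower confidence bound is positive, and the relevance region contains $\mathcal Z$.

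Every $(B-1)$-subset has determinant between 1 and $1+B/T\le2$. The next sample therefore meets $\mathcal Y$ with probability at most $2B^2/|\mathcal Z|=1/(50T)$. With conditional probability at least $49/50$, all $T(B-1)$ sampled points lie in $\mathcal Z$, and each has regret at least $1/(2\sqrt T)$. ∎

**Proof of part 3.** Let the three values be $\theta_1$, $-\theta_1$ and $\theta_2/N$, with independent standard Gaussians $\theta_1,\theta_2$. The kernel has rank two, so $\Phi(N/4)\le2\sqrt\tau$.

Put $u=\sqrt{2\log(2N)}$. The event $\{u\le N|\theta_1|\le u+1,\ \theta_2\ge u+2\}$ has probability $N^{-2-o(1)}$. Fix $\theta$ in this event. In the first round, each Thompson draw selects the third point with probability $\arctan(1/N)/\pi\le1/(2N)$. In later rounds, as long as that point is unevaluated, $\theta_1$ is known and the probability is at most $\Pr(\mathcal N(0,1)>u)\le1/(2N)$.

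With probability at least $1/2$ the third point is therefore never evaluated. Its posterior mean then stays at 0, so it is not recommended, and the immediate regret is at least $1/N$. ∎
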